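# Quantifying the Limits of Knowledge Distillation at the Center of the Crossed Double Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk of ridgeless distillation blows up along two crossing lines, on which the teacher's or the student's sample size equals the dimension $M$. We determine how much knowledge can be transferred at and above the crossing point, for Gaussian linear regression with a Gaussian prior. With isotropic target inputs, no fixed imitation parameter and ridge penalty gains more than a factor of two over the better single-domain Bayes risk. The true limit is a square root per exchange. Suppose that the two sample sizes are equal and lie in $[M,3M/2]$, the signal-to-noise ratio lies in $[1,M^2]$, and each domain alone has risk of order $\sigma^2\kappa$, where $\sigma^2$ is the noise variance. Passing a linear model between the domains $k$ times then attains order $\sigma^2\kappa^{2^{-k}}$, even under unknown well-conditioned covariate shift. Our main result is a matching lower bound on isotropic inputs for all rotation-equivariant procedures, linear or not. Hence $\log_2\log_2\kappa+O(1)$ exchanges are necessary and sufficient for such procedures to reach the order of the pooled-data risk. In two asymptotic regimes, the optimal leading constant is exactly one.

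## 1. Introduction

Knowledge distillation (KD) lets a student benefit from data that it never sees, through the predictions of a teacher (Hinton et al., 2015). In the cross-domain linear model, a teacher $\beta_{\mathsf t}\in\mathbb R^M$ is fitted to $N_1$ source samples $(X_1,y_1)$. The student holds $N_2$ target samples $(X_2,y_2)$ and computes

$$\beta_{\mathsf s}=(X_2X_2^\top+N_2\lambda_{\mathsf s}I)^{+}X_2\big(\xi X_2^\top\beta_{\mathsf t}+(1-\xi)y_2\big),\tag{1}$$

where $\xi\in\mathbb R$ is the imitation parameter.

Li et al. (2026) derived the limiting risk of (1). Under a nondegeneracy condition, they proved that some $\xi$ strictly improves on the student-only baseline. They also found a *crossed double descent*: the ridgeless risk diverges along the lines $N_1=M$ and $N_2=M$. Their ridgeless theorem excludes a neighborhood of these lines, and their guarantee does not say how large a gain is possible. The question matters most where the lines meet. There, each sample alone is badly conditioned, while their union is well conditioned.

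This paper determines how much of that gap can be closed by exchanging models instead of data. Our contributions are as follows.

- **A factor-two ceiling.** With isotropic Gaussian target inputs, the expected risk of (1) is at least $v_1v_2/(v_1+v_2)$, where $v_i$ is the Bayes risk from domain $i$ alone. This holds for every teacher and every deterministic tuning (Theorem 3.1).

- **A lower bound for equivariant distillation.** We allow $k$ exchanges of $p$ vectors each, with unlimited computation and unlimited rotation-invariant side information. In the isotropic Gaussian model with $M\le N_i\le 3M/2$ and $p\le M/2$, the risk is at least $c\sigma^2\kappa^{2^{-k}}$, with $\kappa$ given by (2) and $c$ an absolute constant (Theorem 3.2).

- **The square-root law.** A matrix-valued imitation parameter attains this order, also under well-conditioned covariate shift, if the signal-to-noise ratio is at most $M^2$ or $N_1\ge M+4$ (Theorem 3.3). In two regimes it also attains the optimal constant (Theorem 4.1).

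For isotropic inputs, $N_1=N_2=M$ and signal-to-noise ratio $M^2$, the orders are as follows.

| Procedure | Expected excess risk $/\sigma^2$ |
|---|---|
| Best use of one domain | $M$ |
| Estimator (1), best teacher and deterministic tuning | $M$ |
| Best equivariant linear teacher and student | $M^{1/2}$ |
| Best equivariant procedure with $k$ exchanges of one vector | $M^{2^{-k}}$ |
| Best use of the pooled data | $1$ |

### 1.1. Related Works

**Theory of KD.** Ildiz et al. (2025), Li et al. (2026) and Wu et al. (2026) compute the risks of specific teacher–student procedures. Dang et al. (2026) optimize the imitation parameter in self-distillation. Lecoiu et al. (2026) prove that repeated self-distillation is optimal among spectral shrinkage estimators. We optimize over both parties' algorithms, and our main bounds remain valid at the interpolation thresholds.

**Transfer and distributed regression.** Shrinking toward a source model is a standard idea. The closest work is Dar et al. (2024), who analyze it for a least-squares teacher and derive the best linear student. Shabanzadeh et al. (2026) give a deterministic equivalent for a ridge teacher. Our upper bound iterates this known estimator, in the spirit of vector approximate message passing (Rangan et al., 2019). Dobriban and Sheng (2020) study optimal scalar combinations of local ridge estimators. To our knowledge, the law $\kappa^{2^{-k}}$ and its converse are new.

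**Lower bounds for restricted learners.** Rotation equivariance is a classical restriction (Ng, 2004). Iteration lower bounds are known for worst-case distributed optimization (Arjevani and Shamir, 2015) and for first-order methods in the proportional limit (Celentano et al., 2020). Braverman et al. (2020) use small Wishart eigenvalues to bound gradient queries, and OpenAI (2026) bounds finite-memory learning from fresh noiseless samples. Our proof borrows the factorization of interactive transcripts and the use of Fisher information from work such as Barnes et al. (2020). The new step is a two-way comparison between that information and the distance from the parameter to the span of the messages.

### 1.2. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The relations $\lesssim,\gtrsim,\asymp$ and the letters $c,C$ involve constants that depend at most on the number $\tau$ below. A scalar added to a matrix is a multiple of the identity. The symbols $O_P$ and $o_P$ refer to $M\to\infty$.

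## 2. Preliminaries

### 2.1. Problem setup

For $i=1,2$, party $i$ holds $X_i\in\mathbb R^{M\times N_i}$ and $y_i=X_i^\top\beta_i+\varepsilon_i$. Put $W_i=X_iX_i^\top$. The excess risk of an estimator is $\mathrm{ER}(\hat\beta)=\|\Sigma_2^{1/2}(\hat\beta-\beta_2)\|^2$.

**Assumption 2.1.** The designs, noise vectors and parameter are independent.

(a) The columns of $X_i$ are i.i.d. $\mathcal N(0,\Sigma_i)$ with $\tau I\preceq\Sigma_i\preceq\tau^{-1}I$, and $\varepsilon_i\sim\mathcal N(0,\sigma^2I)$.

(b) $\beta_1=\beta_2=\beta\sim\mathcal N(0,\sigma^2SI/M)$, where $S\ge1$ is the signal-to-noise ratio.

(c) $M\ge8$ and $N_i=M+d_i$ with $0\le d_i\le M/2$.

**Definition 2.2.** Let $k\ge1$ and $1\le p\le M/2$. In a *$(k,p)$-protocol*, each party has its sample and a private seed of independent standard Gaussian vectors and scalars. The parties alternately send $k$ messages in total, starting with party 1. A message is a pair $(U,\vartheta)\in\mathbb R^{M\times p}\times\mathbb R^{\mathbb N}$. The receiver of the last message outputs $\hat\beta$.

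Each message, and the output, is a measurable function of that party's sample, its seed and the earlier messages. These functions are *equivariant*: if the party's inputs, its seed vectors and all earlier matrices $U$ are multiplied by an orthogonal matrix $O$, then the new $U$ or $\hat\beta$ is multiplied by $O$, and $\vartheta$ is unchanged.

Distillation by (1) from a ridge teacher is a $(1,1)$-protocol, also when each party tunes its parameters by cross-validation. The component $\vartheta$ may contain all of $y_i$ and $X_i^\top X_i$. Some restriction is needed, since an arbitrary real number can encode a whole sample. Equivariance excludes such encodings, and it also excludes coordinate-dependent methods such as the lasso.

Our results are expressed through

$$\kappa=\min\Big\{\frac{M}{d_1+p},\ \frac{M^2}{d_2^2},\ \sqrt S\Big\}\in[1,M],\qquad \delta_t=\kappa^{-2^{-t}}.\tag{2}$$

Thus $\delta_{t+1}^2=\delta_t$. We set $i(t)=1$ for even $t$ and $i(t)=2$ for odd $t$, so that party $i(t)$ acts after $t$ messages.

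### 2.2. Random matrix theory

We need the following description of the bottom of the Wishart spectrum.

**Lemma 2.3.** *Let $Z$ be an $M\times(M+d)$ standard Gaussian matrix with $0\le d\le M$. Let $w_1\le\dots\le w_M$ be the eigenvalues of $ZZ^\top$, and let $T_\lambda=\operatorname{Tr}(ZZ^\top+\lambda)^{-1}$.*

*(a) $\mathbb Ew_j\lesssim(j+d)^2/M$.*

*(b) For $0<\lambda\le2M$, we have $\mathbb ET_\lambda\gtrsim\min\{\sqrt{M/\lambda},\,M/(d+1)\}$. The reverse inequality holds with constant $4$ if $\lambda\ge1/M$ or $d\ge2$.*

*(c) If $1\le\lambda=o(M)$ and $d=o(\sqrt{M\lambda})$, then $T_\lambda=(1+o_P(1))\sqrt{M/\lambda}$.*

## 3. Theoretical Analysis

Section 3.1 bounds what (1) can achieve. Section 3.2 bounds all protocols, and Section 3.3 attains that bound. The proofs are in the appendix.

### 3.1. Scalar imitation parameters

Let $v_i$ be the smallest expected excess risk of an estimator based on $(X_i,y_i)$ alone. The first result allows any sample sizes, any prior, any source distribution and any model shift.

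**Theorem 3.1.** *Suppose that $X_2$ has i.i.d. $\mathcal N(0,1)$ entries and $\varepsilon_2\sim\mathcal N(0,\sigma^2I)$, independently of each other and of $(\beta_2,X_1,y_1)$. Let $\beta_{\mathsf t}$ be any function of $(X_1,y_1)$. Assume that $\beta_2,\beta_{\mathsf t}$ have finite second moments and that $v_1,v_2>0$. For all deterministic $\xi\in\mathbb R$ and $\lambda_{\mathsf s}\ge0$,*

$$\mathbb E\,\mathrm{ER}(\beta_{\mathsf s})\ge\frac{v_1v_2}{v_1+v_2}\ge\frac12\min\{v_1,v_2\}.$$

Under Assumption 2.1 with $\Sigma_1=\Sigma_2=I$, we have $v_i=\sigma^2\mathbb E\operatorname{Tr}(W_i+M/S)^{-1}$. If $d_1,d_2\ge2$ and $S\to\infty$, the best average of the two least-squares estimators attains the first bound, so it is sharp. Lemma 2.3(b) also gives

$$\mathbb E\,\mathrm{ER}(\beta_{\mathsf s})\gtrsim\sigma^2\min\Big\{\frac{M}{d_1+d_2+1},\sqrt S\Big\}.\tag{3}$$

### 3.2. Arbitrary equivariant procedures

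**Theorem 3.2.** *Suppose that Assumption 2.1 holds with $\Sigma_1=\Sigma_2=I$. There is an absolute constant $C$ such that every $(k,p)$-protocol satisfies*

$$\mathbb E\big[\mathrm{ER}(\hat\beta)^{-1}\big]\le C\sigma^{-2}\kappa^{-2^{-k}}.$$

*In particular, $\mathbb E\,\mathrm{ER}(\hat\beta)\ge\sigma^2\kappa^{2^{-k}}/C$, and $\mathbb P\big(\mathrm{ER}(\hat\beta)\le\eta\sigma^2\kappa^{2^{-k}}\big)\le C\eta$ for all $\eta>0$.*

The last statement shows that the bound describes typical samples. It does not come from rare, nearly singular designs.

### 3.3. Matrix imitation parameters

Start from $\beta^{(-1)}=0$. For $t=0,\dots,k$, let party $i=i(t)$ compute

$$\beta^{(t)}=\arg\min_b\ \|y_i-X_i^\top b\|^2+\lambda_t\|b-\beta^{(t-1)}\|^2,\tag{4}$$

where $\lambda_0=M/S$ and $\lambda_t=c_0^2M\delta_t^2$ for $t\ge1$. Here $c_0\in(0,1]$ is a constant.

Since $N_i\ge M$, this update needs only the predictions $y^{\mathsf t}=X_i^\top\beta^{(t-1)}$. It is the least-squares fit to the labels

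$$\Xi y^{\mathsf t}+(I-\Xi)y_i,\qquad \Xi=\lambda_t(X_i^\top X_i+\lambda_t)^{-1}.$$

In other words, it is ridgeless distillation with $\xi$ replaced by a matrix. Two adjustments cover the full range of parameters:

- If $\kappa=M^2/d_2^2$, set $\lambda_1=0$.
- If $p>1$, the first message also contains the projections of $p-1$ seed vectors onto the span $E$ of the $p-1$ bottom eigenvectors of $W_1$. Before applying (4), party 2 replaces $\beta^{(0)}$ by its own least-squares fit over $\beta^{(0)}+E$.

**Theorem 3.3.** *Suppose that Assumption 2.1 holds, and that $S\le M^2$ or $d_1\ge4$. There is a $(k,p)$-protocol, which depends on $\Sigma_1,\Sigma_2$ only through $\tau$, such that*

$$\mathbb E\,\mathrm{ER}(\hat\beta)\lesssim\sigma^2\kappa^{2^{-k}}.$$

*For $M\ge M_0(\tau)$ and $k\le M$, the protocol above has this property with a suitable $c_0=c_0(\tau)$.*

The Bayes risk of the pooled sample is of order $\sigma^2$. The constants in both theorems are uniform in $k$, so they determine the number of exchanges needed to reach this order.

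**Corollary 3.4.** *Under the assumptions of Theorems 3.2 and 3.3, fix a sufficiently large constant $C_*$ and let $\kappa\ge4$. The smallest $k$ for which some $(k,p)$-protocol has expected excess risk at most $C_*\sigma^2$ is $\log_2\log_2\kappa+O(1)$.*

## 4. The square-root law

The exponent has a simple intuition. A teacher with risk $\sigma^2\rho$ spreads its error evenly over the student's eigenvectors. Following the teacher on the student's $r$ worst directions costs about $\sigma^2\rho r/M$. Using the student's labels on the other directions costs about $\sigma^2M/r$. The best $r$ gives order $\sigma^2\sqrt\rho$. A scalar $\xi$ cannot make this division.

In two regimes the square root is exact.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds with $\Sigma_1=\Sigma_2=I$. Let $p=1$, fix $k$, and let $M\to\infty$ under either of the following conditions:*

*(i) $d_1\to\infty$, $d_1=o(M)$, $d_2=o(\sqrt{Md_1})$ and $S\ge M^2$;*

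*(ii) $d_1=d_2=0$, $S\to\infty$ and $S\le M$.*

*Then the iteration (4) with $c_0=1$ satisfies*

$$\mathrm{ER}(\beta^{(k)})=(1+o_P(1))\,\sigma^2\kappa^{2^{-k}}.$$

*Conversely, every sequence of $(k,1)$-protocols satisfies $\mathbb E\,\mathrm{ER}(\hat\beta)\ge(1-o(1))\sigma^2\kappa^{2^{-k}}$ and*

$$\limsup_{M\to\infty}\mathbb P\big(\mathrm{ER}(\hat\beta)\le\theta\sigma^2\kappa^{2^{-k}}\big)\le\theta\qquad(0<\theta<1).$$

For example, take $N_1=N_2=M+d$ in regime (i). The best expected risk of (1) is $(1+o(1))\sigma^2M/(2d)$. A ridge teacher's predictions on the same inputs support the risk $(1+o_P(1))\sigma^2\sqrt{M/d}$, and no $(1,1)$-protocol improves this constant.

## 5. Extension

### 5.1. Nonlinear case

A network whose first layer has width $p$ has the form $x\mapsto\phi(U^\top x,\vartheta)$, where $\vartheta$ collects the remaining weights. Suppose that $U$ has an isotropic Gaussian initialization and is either frozen or trained by gradient descent or its stochastic version. Then $(U,\vartheta)$ is an equivariant message, so Theorem 3.2 covers such teachers at any depth when $p\le M/2$. The final predictor may be nonlinear too.

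**Proposition 5.1.** *Theorem 3.2 remains true if the output is an equivariant pair $(U,\vartheta)$ of width $p\le M/2$ and the excess risk is $\mathbb E_x\big(\phi(U^\top x,\vartheta)-\beta^\top x\big)^2$, for any measurable $\phi$.*

### 5.2. Model shift

Let $\beta_2$ be distributed as in Assumption 2.1(b), and let $\beta_1=\beta_2+\gamma$ with an independent $\gamma\sim\mathcal N(0,\sigma^2\Delta I/M)$.

**Proposition 5.2.** *Let $p=1$, let $k$ be odd, and let $1\le\Delta\le\min\{S,M\}$. Under their other assumptions, the bounds on expected risk in Theorems 3.2 and 3.3 hold with $\kappa^{2^{-k}}$ replaced by*

$$\kappa^{2^{-k}}+\min\{\sqrt\Delta,\ M/(d_2+1)\}.$$

At $N_2=M$, a shift in this range therefore costs order $\sigma\|\gamma\|$. The corresponding bias of scalar ridgeless distillation is $\xi^2\|\gamma\|^2$.

## 6. Conclusion

Near the center of the crossed double descent, in the isotropic Gaussian model, a scalar imitation parameter gains at most a factor of two. The best equivariant procedure takes a square root of the normalized risk at every exchange. We have not determined the optimal risk when $N_i<M$ or when the inputs are non-Gaussian. We also leave open whether the lower bound holds for non-equivariant messages with a limited number of bits.

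## A. Proofs

By rescaling, we take $\sigma=1$ throughout.

### A.1. Basic Tools

We use Gaussian concentration, the Gaussian Poincaré inequality, and Chevet's inequality for a standard Gaussian matrix $G$:

$$\mathbb E\|AGB\|\le\|A\|\|B\|_F+\|A\|_F\|B\|.$$

For $W=ZZ^\top$ as in Lemma 2.3, we also use three standard facts. First, $\mathbb E\|W\|\lesssim M$. Second, each diagonal entry of $W^{-1}$ has the law $1/\chi^2_{d+1}$. Third,

$$\mathbb E\operatorname{Tr}W^{-2}=\frac{M(M+d-1)}{d(d-1)(d-3)}\qquad(d\ge4).\tag{5}$$

**Proof of Lemma 2.3.** (a) Wei (2017), extending Szarek (1991), proved the following. For $1\le l\le n$ and $s>1$, the $l$-th smallest singular value of an $n\times n$ standard Gaussian matrix exceeds $Csl/\sqrt n$ with probability at most $e^{-csl}$. Its second moment is therefore $O(l^2/n)$. Complete $Z$ to a square matrix by adding $d$ rows, and apply Cauchy interlacing with $l=j+d$.

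(b) By Jensen's inequality, $\mathbb ET_\lambda\ge\sum_j(\mathbb Ew_j+\lambda)^{-1}$. Keeping the terms $j\le\min\{M,\lceil d+1+\sqrt{M\lambda}\rceil\}$ gives the lower bound.

For the upper bound, put $Q=(W+\lambda)^{-1}$. Gaussian integration by parts gives

$$\mathbb E\operatorname{Tr}WQ=\mathbb E\big[(M+d)T_\lambda-T_\lambda\operatorname{Tr}WQ-\operatorname{Tr}WQ^2\big].$$

Since $WQ=I-\lambda Q$, this reads

$$M=\mathbb E\big[\lambda T_\lambda^2+(d-1+\lambda)T_\lambda+\lambda\operatorname{Tr}Q^2\big].\tag{6}$$

Hence $\lambda(\mathbb ET_\lambda)^2-\mathbb ET_\lambda\le M$, so $\mathbb ET_\lambda\le\sqrt{M/\lambda}+1/\lambda$. For $\lambda\ge1/M$, this is at most $2\sqrt{M/\lambda}\le2M$. For $d\ge2$, we also have $\mathbb ET_\lambda\le M/(d-1)$. These bounds cover all the stated cases.

(c) By (b), (6) and $\lambda\operatorname{Tr}Q^2\le T_\lambda$, we have $\lambda\mathbb ET_\lambda^2=(1+o(1))M$. The Poincaré inequality gives

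$$\operatorname{Var}T_\lambda\le4\mathbb E\operatorname{Tr}WQ^4\le4\lambda^{-2}\mathbb ET_\lambda=o(M/\lambda).\qquad\square$$

The next lemma uses the polar-decomposition comparison of Tropp (2012).

**Lemma A.1.** *Let $O$ be a Haar orthogonal matrix of order $M\ge8$.*

*(a) If $\|A\|,\|B\|\le1$ and $s>0$, then $\sqrt{M/3}\,\|AOB\|\le\|A\|_F+\|B\|_F+s$ with probability at least $1-e^{-s^2/2}$.*

*(b) If $D$ is symmetric and $\operatorname{Tr}D=0$, then*

$$\mathbb E\|L^\top ODO^\top L\|\lesssim M^{-1}\big(\|D\|\|L\|_F^2+\|D\|_F\|L\|\|L\|_F\big).$$

**Proof.** Write $G=OH$, where $H=(G^\top G)^{1/2}$ is independent of $O$. We have $\mathbb E\operatorname{Tr}H^2=M^2$ and $\mathbb E\operatorname{Tr}H^4\le3M^3$. Invariance and Hölder's inequality give $\mathbb EH=hI$ with $h\ge\sqrt{M/3}$. By Jensen's inequality, Chevet's inequality and concentration,

$$\mathbb Ee^{sh\|AOB\|}\le\mathbb Ee^{s\|AGB\|}\le e^{s(\|A\|_F+\|B\|_F)+s^2/2}.$$

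Markov's inequality proves (a).

For (b), invariance gives $\mathbb E[HDH]=\alpha D$ with $\alpha=\mathbb E[H_{11}H_{22}+H_{12}^2]$. Expanding $\mathbb E(\operatorname{Tr}H)^2\ge M^3/3$ shows that $M(M-1)\alpha\ge M^3/3-M^2$, so $\alpha\gtrsim M$. With an independent copy $G'$ of $G$,

$$\alpha\,\mathbb E\|L^\top ODO^\top L\|\le\mathbb E\|L^\top(GDG^\top-G'DG'^\top)L\|\le2\,\mathbb E\|L^\top GDG'^\top L\|.$$

The first step is Jensen's inequality. The second replaces $(G,G')$ by $(G\pm G')/\sqrt2$. Apply Chevet's inequality to $G$ and then to $G'$, using $\mathbb E\|DG'^\top L\|_F\le\|D\|_F\|L\|_F$. $\square$

We also need a Hardy-type form of the van Trees inequality (cf. Gill and Levit, 1995).

**Lemma A.2.** *Suppose that, given a $\sigma$-field $\mathcal F$, the vector $\beta$ has a smooth positive density $\mu$ with Gaussian tails, and that $\nabla\log\mu$ grows at most polynomially. Let $V$ be an $\mathcal F$-measurable subspace of dimension at most $q$. Let $A\succeq0$ be $\mathcal F$-measurable with deterministic eigenvalues. If $T=\operatorname{Tr}A-(q+2)\|A\|>0$, then*

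$$T^2\,\mathbb E\operatorname{dist}(\beta,V)^{-2}\le\mathbb E\|A\nabla\log\mu(\beta)\|^2.$$

**Proof.** Let $e=P_{V^\perp}\beta$ and $\eta>0$. The vector field $Ae/(\|e\|^2+\eta)$ has divergence at least $T/(\|e\|^2+\eta)$. Conditional integration by parts and Cauchy–Schwarz give

$$T\,\mathbb E\frac1{\|e\|^2+\eta}\le\Big(\mathbb E\frac1{\|e\|^2+\eta}\Big)^{1/2}\big(\mathbb E\|A\nabla\log\mu\|^2\big)^{1/2}.$$

Rearrange and let $\eta\downarrow0$. $\square$

### A.2. Proof of Theorem 3.1

Write $\beta=\beta_2$ and $\beta_{\mathsf t}=a\beta+\zeta$, with $a\in\mathbb R$ chosen so that $\mathbb E\langle\beta,\zeta\rangle=0$. Put

$$F=(W_2+N_2\lambda_{\mathsf s})^+W_2,\qquad n=(W_2+N_2\lambda_{\mathsf s})^+X_2\varepsilon_2,\qquad\theta=\xi a+1-\xi.$$

Then $\beta_{\mathsf s}-\beta=(\theta F-I)\beta+\xi F\zeta+(1-\xi)n$. These three terms are orthogonal in $L^2$, because $\varepsilon_2$ is centered and $\mathbb EF,\mathbb EF^2$ are multiples of $I$. With $B=\mathbb E\|(\theta F-I)\beta\|^2$,

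$$\mathbb E\,\mathrm{ER}(\beta_{\mathsf s})=B+\xi^2\mathbb E\|F\zeta\|^2+(1-\xi)^2\mathbb E\|n\|^2,$$

where $0\cdot\infty=0$.

The estimator $\theta(F\beta+n)$ uses only the target sample. Hence $Y_2=\theta^2\mathbb E\|n\|^2$ satisfies $B+Y_2\ge v_2$. This settles the cases $a=0$ and $\theta=0$.

Otherwise, $(\theta/a)F\beta_{\mathsf t}$ uses only the source sample and independent randomness. Hence $Y_1=(\theta/a)^2\mathbb E\|F\zeta\|^2$ satisfies $B+Y_1\ge v_1$. With $x=\xi a/\theta$, the risk equals $B+x^2Y_1+(1-x)^2Y_2$.

Clipping $x$ to $[0,1]$ does not increase this expression, and afterwards $x^2+(1-x)^2\le1$. The risk is thus at least $x^2v_1+(1-x)^2v_2\ge v_1v_2/(v_1+v_2)$. $\square$

### A.3. The effect of one exchange

In this subsection, $X_1,X_2$ may have any independent laws with finite second moments that are invariant under $X_i\mapsto OX_i$. This includes isotropic Gaussian designs conditioned on their singular values.

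Regard the output as message $k+1$. Let $V_t$ be the span of the vectors in the first $t$ messages, and define

$$u_t=\mathbb E\operatorname{dist}(\beta,V_t)^{-2},\qquad K=M/S+\|X_1\|^2+\|X_2\|^2,$$

$$a_0=M/S,\qquad a_t=Mu_t+(tp+2)\,\mathbb EK/M\quad(t\ge1).$$

**Lemma A.3.** *Let $0\le t\le k$, $i=i(t)$ and $(t+1)p\le M-3$. Let $A=A(X_i)\succeq0$ have deterministic eigenvalues and satisfy $A(OX_i)=OA(X_i)O^\top$. If $T=\operatorname{Tr}A-((t+1)p+2)\|A\|>0$, then*

$$T^2u_{t+1}\le\mathbb E\operatorname{Tr}A^2W_i+a_t\operatorname{Tr}A^2+\mathbf 1_{t\ge2}\,(tp+1)\|A\|^2\,\mathbb EK.\tag{7}$$

**Proof.** Let $\mathcal D_j$ denote the sample and seed of party $j$, and let $\pi$ be the prior density.

For $t=0$, the score of the posterior given $\mathcal D_1$ is $X_1\varepsilon_1-a_0\beta$. Lemma A.2 then gives (7). Assume from now on that $t\ge1$.

*Step 1: factorization and symmetry.* Let $\Pi$ consist of $y_1,y_2,\|X_1\|,\|X_2\|$ and the first $t$ messages. Define a reference law $\mathbb Q$ by drawing $y_1,y_2$ as standard Gaussian vectors independent of everything else, and running the same protocol. Then

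$$\frac{d\mathbb P}{d\mathbb Q}=\ell_1(\beta)\ell_2(\beta),\qquad\ell_j(b)=\exp\big(y_j^\top X_j^\top b-\tfrac12\|X_j^\top b\|^2\big).$$

Under $\mathbb Q$, the parameter is independent of $(\mathcal D_1,\mathcal D_2)$. Moreover, $\mathcal D_1$ and $\mathcal D_2$ are independent given $\Pi$. This follows by induction, since each entry of $\Pi$ is a function of one $\mathcal D_j$ and the preceding entries.

Put $f_j(b)=\mathbb E_{\mathbb Q}[\ell_j(b)\mid\Pi]$. Bayes' rule gives three facts under $\mathbb P$:

- The density of $\beta$ given $\Pi$ is $\nu\propto\pi f_1f_2$.
- Its density given $(\mathcal D_i,\Pi)$ is $\mu\propto\ell_i\,g$, where $g=\pi f_{3-i}$.
- Given $(\Pi,\beta)$, the data $\mathcal D_1,\mathcal D_2$ are independent, and $s_j:=\nabla\log f_j(\beta)=\mathbb E[X_j\varepsilon_j\mid\Pi,\beta]$.

Since $\Pi$ fixes $y_j$ and $\|X_j\|$, each $f_j$ is positive, bounded and smooth. Its logarithmic derivatives grow at most polynomially, which justifies the integrations by parts below. The Hessian of $\log f_j$ is a covariance matrix minus an average of $W_j$. Therefore

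$$-\nabla^2\log\nu\preceq KI,\qquad-\nabla^2\log g\preceq KI.\tag{8}$$

By equivariance, the $\mathbb Q$-law of $(X_j,\Pi)$ is invariant under the orthogonal group. Averaging a regular conditional law of $X_j$ given $\Pi$ over this group produces an equivariant version. An orthogonal map $O$ that fixes $V_t$ pointwise also fixes $\Pi$. For this version and every such $O$,

$$f_j(Ob)=f_j(b).\tag{9}$$

*Step 2: distance controls Fisher information.* Write $\beta=P_{V_t}\beta+\varrho\omega$, where $\varrho=\operatorname{dist}(\beta,V_t)$ and $\|\omega\|=1$. By (9), the gradient of $\psi=\log\nu$ lies in $V_t+\mathbb R\omega$.

For a unit vector $v\in V_t$, (8) gives $\mathbb E_\nu(\partial_v\psi)^2=-\mathbb E_\nu\partial_v^2\psi\le K$. For the radial derivative, integrate by parts against $e^\psi\varrho^{m-1}$, where $m=M-\dim V_t\ge3$:

$$\mathbb E_\nu(\partial_\varrho\psi)^2=-\mathbb E_\nu\Big[\partial_\varrho^2\psi+\frac{m-1}{\varrho}\partial_\varrho\psi\Big]\le K+\frac12\mathbb E_\nu(\partial_\varrho\psi)^2+\frac{M^2}2\mathbb E_\nu\varrho^{-2}.$$

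Summing over directions and averaging over $\Pi$ yields $\mathbb E\|\nabla\psi\|^2\le Ma_t$.

Now $\nabla\psi=-a_0\beta+s_1+s_2$, and these terms are orthogonal in $L^2$. Indeed, $\mathbb E[s_j\mid\beta]=0$, and conditional independence gives

$$\mathbb E\langle s_1,s_2\rangle=\mathbb E\langle X_1\varepsilon_1,X_2\varepsilon_2\rangle=0.$$

It follows that

$$\mathbb E\|\nabla\log g(\beta)\|^2\le Ma_t.\tag{10}$$

*Step 3: Fisher information controls the next distance.* Both $V_{t+1}$ and $A$ are functions of $(\mathcal D_i,\Pi)$. By Lemma A.2, it suffices to bound $\mathbb E\|A\nabla\log\mu\|^2$.

If $t=1$, then $\nabla\log\mu=X_2\varepsilon_2+\nabla\log g(\beta)$. The second term is a function of $(\beta,\mathcal D_1)$, so it is independent of $(X_2,\varepsilon_2)$. Since $\mathbb EA^2=(\operatorname{Tr}A^2/M)I$, (10) gives (7).

If $t\ge2$, integration by parts gives

$$\mathbb E\|A\nabla\log\mu\|^2=\mathbb E\operatorname{Tr}\big[A^2(W_i-\nabla^2\log g)\big].$$

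Let $w$ be a unit vector orthogonal to $V_t+\mathbb R\omega$. Differentiate the identity $\nabla\log g(Ob)=O\nabla\log g(b)$ along rotations in the plane of $\omega$ and $w$. This gives

$$(\nabla^2\log g)\,w=\varrho^{-1}\langle\nabla\log g,\omega\rangle\,w.$$

So the Hessian is scalar on the orthogonal complement of $V_t+\mathbb R\omega$. By symmetry it preserves $V_t+\mathbb R\omega$, which has dimension at most $tp+1$. Applying (8) on that subspace,

$$-\operatorname{Tr}\big[A^2\nabla^2\log g\big]\le\varrho^{-1}\|\nabla\log g\|\operatorname{Tr}A^2+(tp+1)K\|A\|^2.$$

Finally, (10) gives $\mathbb E[\varrho^{-1}\|\nabla\log g\|]\le\sqrt{u_tMa_t}\le a_t$. $\square$

### A.4. Proofs of Theorem 3.2 and Proposition 5.1

Let $V$ be the span of the output vectors. In both statements, the excess risk is at least $\operatorname{dist}(\beta,V)^2$. For a nonlinear predictor, this holds because $P_{V^\perp}x$ is centered and independent of the prediction. It remains to prove $\mathbb E\operatorname{dist}(\beta,V)^{-2}\lesssim\delta_k$.

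Let $\Lambda\ge81$ be a large absolute constant. Conditioning on both samples and seeds, Lemma A.2 with $A=I$ gives

$$\mathbb E\operatorname{dist}(\beta,V)^{-2}\le\frac{M(N_1+N_2+M/S)}{(M-p-2)^2}\lesssim1.$$

This suffices if $\delta_k>1/\Lambda$. Otherwise, we prove by induction that

$$u_{t+1}\le\Lambda\delta_t\qquad(0\le t\le k).\tag{11}$$

The result then follows from $V\subset V_{k+1}$.

Suppose that $x\le1$ and $Mx\ge2(t+1)p+4+d_{i(t)}$. In Lemma A.3, let $A$ project onto the bottom $m=\lceil Mx\rceil$ eigenvectors of $W_{i(t)}$. Then $T\ge m/2$, and Lemma 2.3(a) gives $\mathbb E\operatorname{Tr}A^2W_{i(t)}\lesssim m^3/M$. Since $\mathbb EK\lesssim M$,

$$u_{t+1}\le C\Big(x+\frac{a_t}{Mx}+\mathbf 1_{t\ge2}\frac{(t+1)p}{Mx^2}\Big).\tag{12}$$

For $t=0$, the choice $x=6\delta_0$ is admissible and $a_0/M\le\delta_0^2$. Thus $u_1\le C\delta_0$.

For $t\ge1$, we have $p/M\le\delta_0=\delta_t^{2^t}$ and $\delta_t\le1/2$. Hence $(t+1)p\le2M\delta_t^2$, and also $(t+1)p\le2M\delta_t^3$ when $t\ge2$. In addition, $d_1,d_2\le M\delta_t$. So $x=\sqrt\Lambda\,\delta_t$ is admissible. The induction hypothesis gives $a_t/M\le(\Lambda+C)\delta_t^2$, and (12) becomes

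$$u_{t+1}\le C\Big(\sqrt\Lambda+\frac{\Lambda+C}{\sqrt\Lambda}+\frac2\Lambda\Big)\delta_t.$$

The constants $C$ do not depend on $\Lambda$. A large enough $\Lambda$ therefore gives (11). $\square$

### A.5. Proof of Theorem 3.3

If $M<M_0(\tau)$, output $\beta^{(0)}$, whose expected risk is $O(M)=O(1)$. If $k>M$, stop updating after $M$ exchanges, since $\kappa^{2^{-M}}\le2$. We may thus assume that $M$ is large and $k\le M$. Define

$$Q_t=(W_{i(t)}+\lambda_t)^{-1},\qquad R_t=\lambda_tQ_t,\qquad n_t=Q_tX_{i(t)}\varepsilon_{i(t)}\quad(\text{the last for }t\ge1).$$

Writing $X_i=\Sigma_i^{1/2}Z_i$, we have

$$(W_i+\lambda)^{-1}\preceq\tau^{-1}\Sigma_i^{-1/2}(Z_iZ_i^\top+\lambda)^{-1}\Sigma_i^{-1/2}.\tag{13}$$

For $t\ge1$, every nonzero $\lambda_t$ is at least $c_0^2$. Lemma 2.3(b), (13) and rotation invariance of $Z_i$ give

$$\mathbb ER_t\preceq C\delta_tI,\qquad\mathbb E\|n_t\|^2\le\mathbb E\operatorname{Tr}Q_t\lesssim\delta_t^{-1}.\tag{14}$$

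This also holds when $\lambda_1=0$. In that case $R_1=0$, $d_2\ge\sqrt M$ and $\delta_1^{-1}=M/d_2$.

*Step 1: the first message.* Given the source sample, $\beta^{(0)}-\beta\sim\mathcal N(0,Q_0)$. Let $n_0$ be the element of $\beta^{(0)}-\beta+E$ that minimizes $\|\Sigma_2^{1/2}\cdot\|$, with $E=\{0\}$ if $p=1$. Let $W_1^\sharp$ be obtained from $W_1$ by adding $p-1$ fresh source samples. Interlacing, (13) and Lemma 2.3(b) give

$$\mathbb E\|n_0\|^2\lesssim\mathbb E\operatorname{Tr}P_{E^\perp}Q_0\le\mathbb E\operatorname{Tr}(W_1^\sharp+\lambda_0)^{-1}\lesssim\min\Big\{\sqrt S,\frac M{d_1+p}\Big\}.\tag{15}$$

The right-hand side equals $\delta_0^{-1}$ unless $\lambda_1=0$.

Given $\beta$ and the source sample, the fit over $\beta^{(0)}+E$ is a well-specified Gaussian regression. It has $p-1$ covariates and noise variance $1+\|\Sigma_2^{1/2}n_0\|^2$. Its error is therefore $n_0+\zeta$, where

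$$\mathbb E\|\Sigma_2^{1/2}\zeta\|^2=\frac{p-1}{N_2-p}\big(1+\mathbb E\|\Sigma_2^{1/2}n_0\|^2\big)\lesssim1.$$

Define $e_0=n_0$ and $e_t=R_te_{t-1}+n_t$. Then $\beta^{(k)}-\beta=e_k+R_k\cdots R_1\zeta$. Since $\|R_t\|\le1$, it remains to bound $e_k$.

*Step 2: the poorly measured directions are nearly orthogonal.* Fix $1\le t<k$ with $\lambda_t>0$, and put $r=\sqrt{M\lambda_{t+1}}\ge c_0\sqrt M$. For $s\in\{t,t+1\}$, let $\widetilde R_s=\lambda_s(Z_{i(s)}Z_{i(s)}^\top+\lambda_s)^{-1}$.

Lemma 2.3(b) gives $\mathbb E\|\widetilde R_s^{1/2}\|_F^2\le4r$. The vector of singular values is a 1-Lipschitz function of a matrix in Frobenius norm, so $\|\widetilde R_s^{1/2}\|_F$ is $c_0^{-1}$-Lipschitz in $Z_{i(s)}$. Hence it is at most $3\sqrt r$, except with probability $e^{-c_0^2r/2}$.

By (13),

$$\|R_{t+1}^{1/2}R_t^{1/2}\|\le\tau^{-1}\big\|\widetilde R_{t+1}^{1/2}\Sigma_{i(t+1)}^{-1/2}\Sigma_{i(t)}^{-1/2}\widetilde R_t^{1/2}\big\|.$$

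The eigenvectors of $\widetilde R_t$ are Haar, independently of its eigenvalues and of $\widetilde R_{t+1}$. Lemma A.1(a), with deviation $\sqrt r$, bounds the right-hand side by $C\sqrt{r/M}=C\sqrt{c_0\delta_{t+1}}$. Here $C$ does not depend on $c_0$.

Choose $c_0$ small and take a union bound over $t$. On an event $\mathcal G$ of probability at least $1-3Me^{-c\sqrt M}$,

$$\|R_{t+1}^{1/2}R_t^{1/2}\|\le\tfrac12\sqrt{\delta_{t+1}}\qquad(1\le t<k).\tag{16}$$

*Step 3: recursion.* Put $H_t=\big(\delta_{t+1}\mathbb E[\|R_{t+1}^{1/2}e_t\|^2\mathbf 1_{\mathcal G}]\big)^{1/2}$. The vector $n_t$ is independent of $R_{t+1}$. By (14) and (15), either $\mathbb E\|n_t\|^2\lesssim\delta_{t+1}^{-2}$ or $R_{t+1}=0$. Hence

$$\delta_{t+1}\mathbb E\|R_{t+1}^{1/2}n_t\|^2\lesssim1.$$

Together with (16) and $\delta_{t+1}^2\le\delta_t$, this yields $H_0\le C$ and $H_t\le\frac12H_{t-1}+C$. Thus $H_t\lesssim1$ uniformly in $t$. Since $\|e_k\|\le\|R_k^{1/2}e_{k-1}\|+\|n_k\|$, we obtain

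$$\mathbb E[\|e_k\|^2\mathbf 1_{\mathcal G}]\lesssim\delta_k^{-1}.$$

On $\mathcal G^c$, use $\|e_k\|\le\sum_{t\le k}\|n_t\|$. We have $\mathbb E\|n_t\|^4\lesssim\mathbb E(\operatorname{Tr}Q_t)^2\lesssim M^4$, because at every step either $\lambda_t\ge1/M$ or $d_{i(t)}\ge4$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $O(1)$. $\square$

### A.6. Proof of Theorem 4.1

In both regimes, $M\delta_0\to\infty$ and $\delta_k\to0$. With $c_0=1$, we have $\lambda_t=M\delta_{t-1}$ for $t\ge1$. We first show that

$$\operatorname{Tr}Q_t=(1+o_P(1))\delta_t^{-1},\qquad\|Q_t\|=o_P(\delta_t^{-1})\qquad(0\le t\le k).\tag{17}$$

Lemma 2.3(c) and $\|Q_t\|\le1/\lambda_t$ cover every case except $t=0$ in regime (i). In that case, the law of the diagonal entries gives $\operatorname{Tr}W_1^{-1}=(1+o_P(1))M/d_1$. Then (17) follows from (5), since

$$\|Q_0\|^2\le\operatorname{Tr}W_1^{-2},\qquad0\le\operatorname{Tr}(W_1^{-1}-Q_0)\le M^{-1}\operatorname{Tr}W_1^{-2}.$$

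*Lower bound.* Condition on the singular values of $X_1,X_2$, and apply Lemma A.3 with $A=Q_t$. The quantities $u_t$ are now functions of these singular values, and $K=O_P(M)$. We show by induction that $u_{t+1}\le(1+o_P(1))\delta_t$.

We have $a_0=\lambda_0$. For $t\ge1$, the induction hypothesis and $\lambda_t\to\infty$ give $a_t\le(1+o_P(1))\lambda_t$. The first two terms of (7) therefore sum to at most $(1+o_P(1))\operatorname{Tr}Q_t$. For $t\ge2$, the last term is

$$O_P(M/\lambda_t^2)=O_P\big(1/(M\delta_{t-2})\big)=o_P(1).$$

By (17), $T=(1+o_P(1))\delta_t^{-1}$, which completes the induction. The conditional Jensen and Markov inequalities give the two stated lower bounds.

*Upper bound.* Here $e_t=\beta^{(t)}-\beta$. We show by induction that $\|e_t\|^2=(1+o_P(1))\delta_t^{-1}$ and that $e_t=L_tz_t$, where the matrix $L_t$ is independent of $(X_{i(t+1)},\varepsilon_{i(t+1)})$ and

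$$\|L_t\|=O_P(1),\qquad\|L_t\|_F^2=O_P(M\delta_t),\qquad\|z_t\|^2=O_P(\delta_t^{-1}).$$

No independence is required of $z_t$.

For $t=0$, use (17) and the conditional law $\mathcal N(0,Q_0)$ of $e_0$. Take $L_0=\sqrt{\delta_0}\,e_0$ and $z_0=\delta_0^{-1/2}$.

Let $t\ge1$. For $j=1,2$, the matrix $D_j=R_t^j-\operatorname{Tr}(R_t^j)/M$ has Haar eigenvectors and is independent of $L_{t-1}$. It satisfies $\|D_j\|\le1$ and $\|D_j\|_F^2\le\operatorname{Tr}R_t=O_P(M\delta_t)$. Lemma A.1(b) gives

$$\|L_{t-1}^\top D_jL_{t-1}\|=O_P\big(\delta_{t-1}+\sqrt{\delta_{t-1}\delta_t}\big)=o_P(\delta_t).$$

Since $\delta_t/\delta_{t-1}=\delta_t^{-1}$,

$$e_{t-1}^\top R_t^je_{t-1}=\lambda_t^{-1}\operatorname{Tr}R_t^j+o_P(\delta_t^{-1}).\tag{18}$$

Given the design, $\|n_t\|^2$ has mean $\operatorname{Tr}W_{i(t)}Q_t^2$ and variance at most $2\|Q_t\|\operatorname{Tr}Q_t=o_P(\delta_t^{-2})$.

The vector $R_tn_t$ is rotationally invariant and independent of $L_{t-1}$. Thus $\|L_{t-1}^\top R_tn_t\|^2=O_P(\delta_{t-1}/\delta_t)$, and so $\langle R_te_{t-1},n_t\rangle=O_P(\delta_t^{-1/2})$. Combining these estimates with (18) for $j=2$,

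$$\|e_t\|^2=\operatorname{Tr}\big[(\lambda_t+W_{i(t)})Q_t^2\big]+o_P(\delta_t^{-1})=(1+o_P(1))\delta_t^{-1}.$$

Finally, take $L_t=[R_t^{1/2},\ \sqrt{\delta_t}\,n_t]$, and let $z_t$ stack $R_t^{1/2}e_{t-1}$ and $\delta_t^{-1/2}$. The required bounds follow from (17) and from (18) for $j=1$. $\square$

### A.7. Proof of Proposition 5.2

*Lower bound.* In the model without shift, party 1 can generate $\gamma$ from its seed and add $X_1^\top\gamma$ to its labels. This operation is equivariant, so Theorem 3.2 gives the first term.

For the second term, reveal $\beta_1$ to party 2. The Bayes risk is then

$$\mathbb E\operatorname{Tr}(W_2+M/S+M/\Delta)^{-1}\ge\mathbb E\operatorname{Tr}(W_2+2M/\Delta)^{-1},$$

and Lemma 2.3(b) applies.

*Upper bound.* We may again assume that $M$ is large and $k\le M$. If $M/(d_2+1)\le\sqrt\Delta$, then $d_2\ge\sqrt M-1$, and least squares on the target sample suffices.

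Otherwise, run the protocol of Appendix A.5 with $\delta_t$ replaced by $\delta_t'=\min\{\delta_t,\Delta^{-1/2}\}$ for $t\ge1$. This sequence is nondecreasing, with $\delta_1'\ge M^{-1/2}$ and $(\delta_{t+1}')^2\le\delta_t'$. Step 2 and the form of the recursion are therefore unchanged.

Measure errors from $\beta_2$. At even $t$, the vector $n_t$ acquires the term $(I-R_t)\gamma$. This term is independent of $X_2$, and its mean square is at most $\Delta\le(\delta_{t+1}')^{-2}$, which is the bound that Step 3 requires. Its fourth moment is $O(M^2)$, so the estimate on $\mathcal G^c$ also persists.

Since $k$ is odd, $n_k$ acquires no such term. The expected risk is thus $O(1/\delta_k')=O(\kappa^{2^{-k}}+\sqrt\Delta)$. $\square$
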